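\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Cand}{\mathrm{Cand}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\Sw}{\mathrm{Sw}}
\newcommand{\proofof}[1]{\medskip\noindent$\hookrightarrow$ \textbf{Proof of #1.}}

\title{A Lindstr\"om Theorem for Modular Answer Set Semantics:\\
Here-and-There or No Complete Proof System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
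\maketitle

\begin{abstract}
Two logic programs are strongly equivalent if each can replace the other in every context. Under the semantics of Gelfond and Lifschitz (GL), strong equivalence is equivalence in the monotonic logic of here-and-there (HT), and so it can be established by deduction. Shen and Eiter have argued that minimal models, constraint monotonicity and foundedness should give way to well-supportedness, and have defined a rational semantics on this basis. We determine when such a change of foundations keeps a logic. We consider all \emph{modular} semantics. These extend normal programs by computable head constructs of finite arity, for which each ground rule independently chooses one of finitely many meanings, and then apply a preference to the resulting candidates. They include the GL and rational semantics of simple disjunctive programs, and every construct defined by a finite program with private auxiliary atoms. First, we prove that for a modular semantics, strong equivalence is compact iff it is recursively enumerable on finite programs with function symbols, iff the constructs are definable in HT. Second, in every other case this problem is $\Pi^1_2$-complete, so that even the $\omega$-rule gives no complete proof system. The lower bound also holds for the determining inference semantics and for rational world views. Third, consider the modular readings of disjunction that, on finite ground programs, are well-supported, keep all GL answer sets, and ignore order and repetition in rule heads. Such a reading has a complete proof system iff it agrees with the GL-semantics on those programs.
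\end{abstract}

\section{Introduction}

In answer set programming (ASP), a problem is described by rules and its solutions are read off the answer sets of these rules. A \emph{simple disjunctive program} has rules of the form
\begin{equation}\label{eq:disj}
A_1\mid\cdots\mid A_n\leftarrow B_1\wedge\cdots\wedge B_k\wedge\neg D_1\wedge\cdots\wedge\neg D_l .
\end{equation}
The standard meaning of such programs is the \emph{GL-semantics} \citep{GL91}. Its answer sets are minimal models (MM). Adding a constraint can only remove answer sets (constraint monotonicity, CM). No answer set contains a nonempty unfounded set (foundedness, FN; \citealp{LRS97}).

\citet{SE25} asked whether every semantics should be required to have these properties. For the program
\begin{equation}\label{eq:SE}
a\mid b,\qquad b\leftarrow a,\qquad c\leftarrow a,\qquad \bot\leftarrow\neg c,
\end{equation}
they expect the answer set $\{a,b,c\}$, which violates all three. They propose instead the \emph{refined Gelfond answer set (GAS) principles}. An answer set should be \emph{well-supported}, i.e., derivable without circularity once each rule has committed to one alternative of its head. It should also be minimal among the well-supported models. This defines their \emph{rational semantics}, which they extend to formulas in rules and to world views of epistemic programs.

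The case for and against such principles rests largely on examples, about which intuitions differ. There is also a test that does not depend on intuition. Programs are written, optimized and verified in parts, so one needs to know when two parts are \emph{strongly equivalent}, i.e., interchangeable in every context. For the GL-semantics this is equivalence in the logic of here-and-there (HT), both without and with variables \citep{LPV01,LPV07}. Even with integer arithmetic there is a complete deductive system, which uses $\omega$-rules \citep{FL23}. This leads to two questions.
\begin{quote}
\textbf{Question A:} Which answer set semantics have a sound and complete proof system for strong equivalence?

\textbf{Question B:} Can MM, CM and FN be given up in favor of well-supportedness without losing such a system?
\end{quote}
The failure of HT for a new semantics does not settle these questions, since another logic might take its place.

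\smallskip\noindent\textbf{Our answers.}
The head selection of Shen and Eiter suggests a general class of semantics. Let every ground rule independently select one of finitely many meanings of its head, each of them a set of HT-interpretations of the head atoms. A model is a \emph{candidate} if some selection makes it stable, and a preference then picks the answer sets among the candidates. We call such a semantics \emph{modular}.

Within this class, no other logic can take the place of HT. Either selection can be eliminated, or strong equivalence of finite programs with function symbols is $\Pi^1_2$-complete. The result has the form of the theorems of \citet{Lin69}, which single out first-order logic by its compactness and its axiomatizability. It answers Question~A for modular semantics, and under natural conditions on disjunction it answers Question~B negatively.

\smallskip\noindent\textbf{Main contributions.}
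\begin{enumerate}[(1)]
\item We show that a modular semantics is definable in HT iff its strong equivalence is compact, iff it is recursively enumerable (r.e.) on finite programs with function symbols, iff repeating rules never matters (Theorem~\ref{th:main}). For finitely many constructs, this is decidable from their definitions (Theorem~\ref{th:crit}).

\item We consider modular readings of disjunction that, on finite ground programs, are well-supported, keep the GL answer sets, and treat heads as sets. Such a reading has a complete proof system iff it agrees with the GL-semantics on those programs, where it then satisfies MM, CM and FN (Theorem~\ref{th:GL}).

\item For every modular semantics not definable in HT, we prove that strong equivalence of finite programs with function symbols is $\Pi^1_2$-complete. The gap also appears on finite domains: strong entailment of function-free programs is undecidable, and strong equivalence of ground programs is $\Pi^p_2$-hard (Theorem~\ref{th:wild}).

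\item We extend the $\Pi^1_2$ lower bound to the rational semantics with formulas in rules, to the determining inference (DI) semantics \citep{SE19}, and to the rational world view semantics (Theorem~\ref{th:rational}).
\end{enumerate}

The main step is to show that whenever selection cannot be eliminated, some finite program behaves like the rational disjunction $g\mid g'$. Thus the connective of Shen and Eiter is the basic obstruction to having a logic.

\smallskip\noindent\textbf{Organisation.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:ex} gives two examples. Section~\ref{sec:mod} defines modular semantics and Section~\ref{sec:char} states the characterization. Section~\ref{sec:assess} applies it to the refined GAS principles. Section~\ref{sec:comp} treats complexity, Section~\ref{sec:rel} discusses related work, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

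\section{Preliminaries}\label{sec:prelim}

We fix a countable vocabulary with infinitely many predicate and function symbols of each arity, including constants. An \emph{interpretation} is a set of ground atoms. In a formula or rule body, a finite set of atoms stands for their conjunction.

All rules are \emph{safe}: each variable of a rule $r$ occurs in its positive body $\pos(r)=\{B_1,\dots,B_k\}$. A rule is \emph{normal} if its head is an atom or $\bot$, and a \emph{constraint} in the latter case. It is \emph{definite} if its head is an atom and its body has no negation.

A \emph{program} is a finite or countably infinite list of rules, and $P+R$ consists of the rules of $P$ together with those of $R$. As in \citet{SE25}, repeated rules count separately. A program stands for the instances of its rules over all ground terms. It is \emph{function-free} if its terms are variables and constants. A ground instance is \emph{active} in $I$ if $I$ satisfies its body.

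A model $I$ of a simple disjunctive program is \emph{well-supported} if one can select a head atom $A_r\in I$ from each active instance $r$ so that $I$ is the least model of the rules $A_r\leftarrow\pos(r)$. The \emph{rational answer sets} are the minimal well-supported models \citep{SE25}.

For $H\subseteq I$, the pair $(H,I)$ satisfies an atom in HT if the atom is in $H$. The connectives $\bot,\wedge,\vee$ are evaluated as usual. The pair satisfies $F\to F'$ if $I$ satisfies it classically and $(H,I)\models F$ implies $(H,I)\models F'$. Negation $\neg F$ is $F\to\bot$. An interpretation $I$ is an \emph{equilibrium model} of a theory if $H=I$ is the only set for which $(H,I)$ satisfies the theory \citep{Pea06}.

For the arithmetical and analytical hierarchies see \citet{Rog67}. Hardness refers to many-one reductions, in polynomial time in the case of $\Pi^p_2$.

\section{Examples Violating Contraction and Compactness}\label{sec:ex}

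\begin{example}
The program $\{a\mid b,\ \bot\leftarrow\neg a,\ \bot\leftarrow\neg b\}$ has no well-supported model. With a second copy of $a\mid b$, it has the rational answer set $\{a,b\}$. This effect is intended by \citet{SE25}: each disjunctive rule supports one atom.
\end{example}

\begin{example}
Let $P$ consist of the rules
\[
g_n\mid g_{n+1},\qquad \bot\leftarrow\neg g_n\qquad(n\ge0).
\]
If every rule selects its left atom, all atoms are derived. So the fact $g_0$ is redundant over $P$ in every context. It is not redundant over any finite part of $P$, because the first $N$ disjunctive rules have $N+1$ atoms and support at most $N$ of them. The redundancy of $g_0$ thus expresses that a path is infinite.
\end{example}

We shall see that both effects occur in every modular semantics that goes beyond HT.

\section{Defining Modular Answer Set Semantics}\label{sec:mod}

We write $[n]=\{1,\dots,n\}$. Below, $t$ is the set of head positions that are true, and $h\subseteq t$ is a set of positions that are regarded as established.

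\begin{definition}[Head constructs]
A \emph{construct} $C$ of arity $n$ assigns to each $t\subseteq[n]$ a possibly empty set $C(t)$ of \emph{options}. An option is a family $\theta$ of subsets of $t$ with $t\in\theta$. A rule over $C$ has the form~\eqref{eq:disj} with head $C(A_1,\dots,A_n)$. For a ground rule $r$ of this form and a set $H$ of atoms, put $H_r=\{i\in[n]: A_i\in H\}$.
\end{definition}

An atomic head is the unary construct with no option for $t=\emptyset$ and the single option $\{t\}$ for $t=\{1\}$. The head $\bot$ is the construct of arity $0$ with no option.

\begin{definition}[Candidates]
An interpretation $I$ is a \emph{model} of $P$ if $C(I_r)\neq\emptyset$ for each active instance $r$, where $C$ is the construct of $r$. A \emph{selection} $s$ then picks an option $s(r)\in C(I_r)$ for each active $r$. A set $H\subseteq I$ is \emph{$s$-closed} if $H_r\in s(r)$ for every active $r$ with $\pos(r)\subseteq H$. The model $I$ is a \emph{candidate} if, for some selection $s$, it is the only $s$-closed set. We denote the set of candidates by $\Cand(P)$.
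\end{definition}

Note that $I$ itself is always closed.

\begin{definition}[Modular semantics]
A \emph{modular semantics} $\X$ consists of
\begin{enumerate}[(1)]
\item a decidable set of names of constructs, including atomic heads and $\bot$, whose arities and options are computable from the names; and
\item a \emph{preference} $\mu$, which maps each set of interpretations to one of its subsets, and maps finite nonempty sets to nonempty sets.
\end{enumerate}
The \emph{answer sets} of $P$ are the members of $\mu(\Cand(P))$.
\end{definition}

\begin{example}\label{ex:readings}
The following are readings of $A_1\mid\cdots\mid A_n$. None has an option for $t=\emptyset$.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
semantics & options for $t\ne\emptyset$ & preference\\ \hline
GL & $\{h\subseteq t:h\ne\emptyset\}$ & all candidates\\
rational & $\{h\subseteq t:i\in h\}$ for each $i\in t$ & minimal candidates\\
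justified models & $\{h\subseteq t:i\in h\}$ for each $i\in t$ & all candidates\\
possible models & $\{t\}$ & all candidates\\ \hline
\end{tabular}
\end{center}
For the last two see \citet{ACM25} and \citet{SI94}. In the first row, $H$ is closed exactly when $I\setminus H$ is an unfounded set. In the second and third, the candidates are the well-supported models.
\end{example}

A common way to give meaning to a new construct is to expand it. A \emph{macro} is a propositional formula $\varphi$, for instance a finite disjunctive program, over parameters $p_1,\dots,p_n$ and a set $W$ of auxiliary atoms. A ground rule with head $\varphi(A_1,\dots,A_n)$ expands to the implication from its body to $\varphi$. Here $A_i$ replaces $p_i$, and the atoms of $W$ are replaced by new atoms private to that rule. Modular semantics cover all such definitions.

\begin{proposition}\label{prop:macro}
From each macro one can compute a construct such that, for every program using macros, the candidates are the equilibrium models of its expansion with the auxiliary atoms deleted.
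\end{proposition}

\begin{definition}[Strong equivalence and entailment]
Programs $P$ and $Q$ are \emph{strongly equivalent} under $\X$, written $P\equiv Q$, if $P+R$ and $Q+R$ have the same answer sets for every program $R$. For finite function-free programs, $P$ \emph{strongly entails} $Q$, written $P\sqsubseteq Q$, if $Q+R$ has an answer set for every finite function-free $R$ for which $P+R$ has one.
\end{definition}

The context $R$ in strong equivalence may be infinite, as in \citet{HLPV17}. The next lemma shows that neither relation depends on the preference. By part~(iv), $\sqsubseteq$ is strong entailment in the sense of \citet{ACF19}, applied to candidates. For $I\subseteq B$ we use the constraints
\[
K(I,B)=\{\bot\leftarrow\neg a: a\in I\}\cup\{\bot\leftarrow a: a\in B\setminus I\}.
\]

\begin{lemma}\label{lem:basic}
The following hold in every modular semantics.
\begin{enumerate}[(i)]
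\item If $K$ consists of constraints, the candidates of $P+K$ are the candidates of $P$ that satisfy $K$.
\item Candidates of a finite ground program contain only atoms that occur in it. Candidates of a finite function-free program contain only atoms built from its predicates and constants.
\item $P\equiv Q$ iff $\Cand(P+R)=\Cand(Q+R)$ for all $R$.
\item $P\sqsubseteq Q$ iff $\Cand(P+R)\subseteq\Cand(Q+R)$ for all finite function-free $R$.
\end{enumerate}
\end{lemma}

\section{Characterizing the Modular Semantics That Have a Logic}\label{sec:char}

\begin{definition}[HT-definability]
A modular semantics is \emph{deterministic} if every $C(t)$ has at most one option. It is \emph{HT-definable} if its constructs can be redefined deterministically without changing the candidates of any program.
\end{definition}

For a deterministic construct, the pairs $(h,t)$ with $h$ in the option for $t$ are the HT-models of a propositional formula \citep{CF07}. Candidates are then equilibrium models. Equivalently, they are the models with no nonempty unfounded set, for a notion of unfounded set that is checked rule by rule.

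\begin{theorem}\label{th:main}
For a modular semantics $\X$, the following are equivalent.
\begin{enumerate}[(1)]
\item $\X$ is HT-definable.
\item \emph{Monotonic logic.} Each ground rule $r$ can be assigned a subset $\mathrm{Mod}(r)$ of some fixed set so that, for finite ground programs, $P\equiv Q$ iff $\bigcap_{r\in P}\mathrm{Mod}(r)=\bigcap_{r\in Q}\mathrm{Mod}(r)$.
\item \emph{Contraction.} $P+P\equiv P$ for every finite ground program $P$.
\item \emph{Compactness.} If $P+r\equiv P$ for a ground program $P$ and a ground rule $r$, then $P_0+r\equiv P_0$ for some finite part $P_0$ of $P$.
\item \emph{Axiomatizability.} Strong equivalence of finite programs, with function symbols allowed, is r.e.
\item Strong entailment of finite function-free programs is r.e.
\end{enumerate}
If these conditions fail, the problem in (5) is $\Pi^1_2$-complete and the problem in (6) is $\Pi^0_1$-complete.
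\end{theorem}

\subsection{Switches}

A \emph{gadget} is a pair $(G,T)$ of a finite ground program and a finite model of it. For a selection $s$, let $M(s)$ be the family of $s$-closed subsets of $T$. We say that $s$ \emph{forces} a propositional formula if every member of $M(s)$ satisfies it classically. Thus $T$ is a candidate iff some selection forces $T$.

\begin{definition}[Switches and case gadgets]
A \emph{switch} is a gadget with atoms $g,g'\in T$ such that
\begin{enumerate}[(S1)]
\item some selection forces $g$, and some selection forces $g'$;
\item no selection forces $g\wedge g'$;
\item every selection forces $g\wedge g'\to T$.
\end{enumerate}
A \emph{case gadget} is a gadget with atoms $x,y\in T$ such that some selection forces $x\vee y$, none forces $x$, and none forces $y$.
\end{definition}

The rule $g\mid g'$ with $T=\{g,g'\}$ is a switch under the rational semantics and a case gadget under the GL-semantics. Condition (S3) can always be arranged by adding $a\leftarrow g\wedge g'$ for all $a\in T$, since these rules preserve (S1) and (S2).

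Switches arise in three ways. The third is reduced to the first two.

\begin{lemma}\label{lem:cut}
Let $(G,T)$ be a gadget and $a\in T$. If some selection forces $a$, some selection forces $a\to T$, and none forces $T$, then $\X$ has a switch.
\end{lemma}

\begin{lemma}\label{lem:case}
Suppose that $\X$ has a case gadget, and a gadget with selections $s_1,s_2$ such that no selection $s$ satisfies $M(s)\subseteq M(s_1)\cap M(s_2)$. Then $\X$ has a switch.
\end{lemma}

\begin{lemma}\label{lem:defect}
If a gadget $(G,T)$ satisfies $\bigcap_s M(s)=\{T\}$ but no selection forces $T$, then $\X$ has a switch.
\end{lemma}

\subsection{A criterion for HT-definability}

The \emph{core} of a nonempty $C(t)$ is the intersection of its options. Suppose that the core is closed under intersection. For $F\subseteq t$, let $\cl(F)$ be the least member of the core that contains $F$. We say that $C(t)$ has the \emph{chain property} if, for every chain
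\[
F_1\subsetneq\cdots\subsetneq F_k\subseteq t\qquad\text{with }\cl(F_j)\subseteq F_{j+1}\text{ for }j<k,
\]
there is one option $\theta\in C(t)$ such that $F_j\subseteq h$ implies $\cl(F_j)\subseteq h$ for all $h\in\theta$ and all $j\le k$. Informally, one option suffices for all uses of a rule in a single derivation.

\begin{theorem}\label{th:crit}
For a modular semantics $\X$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\X$ is HT-definable.
\item $\X$ has no switch.
\item At least one of the following holds:
\begin{itemize}
\item[(A)] every nonempty $C(t)$ has its core among its options;
\item[(B)] every core is closed under intersection, and every nonempty $C(t)$ has the chain property.
\end{itemize}
\item Replacing the options of each nonempty $C(t)$ by its core changes the candidates of no program.
\end{enumerate}
In particular, HT-definability is decidable for a given finite set of constructs.
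\end{theorem}

\begin{example}
Let a binary construct have, for $t=\{1,2\}$, the options $\{\emptyset,\{2\},t\}$ and $\{\emptyset,\{1\},t\}$, and otherwise the single option $2^t$. When both arguments are true, it selects one of the two implications between them. Together with normal rules it satisfies (B) but not (A). GL disjunction satisfies (A) but not (B). So each of the two constructs has a complete proof system, while the semantics containing both has none.
\end{example}

\subsection{Trees of switches}

Fix a switch $(G,T)$. Let $\widehat G=G+K(T,B)$, where $B$ consists of $T$ and the atoms of $G$.

Let $\Tr$ be an at most countable tree with root $o$, and take an atom $g_u$ for each node $u$. For each edge $\varepsilon$ from a node $u$ to a child $v$, take a copy of $\widehat G$ in which $g,g'$ become $g_u,g_v$ and all other atoms are private to $\varepsilon$. Let $T_\varepsilon$ be the corresponding copy of $T$. The program $P_\Tr$ consists of these copies and $\bot\leftarrow\neg g_o$. Its model $I_\Tr$ consists of all $g_u$ and the atoms of all $T_\varepsilon$.

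\begin{lemma}\label{lem:tree}
\begin{enumerate}[(a)]
\item $I_\Tr$ is a candidate of $P_\Tr+g_o$.
\item If $\Tr$ has no infinite branch, then $I_\Tr$ is not a candidate of $P_\Tr$.
\item If $\Tr$ has an infinite branch, then $P_\Tr+g_o\equiv P_\Tr$.
\end{enumerate}
\end{lemma}

\section{Using the Characterization to Assess the Refined GAS Principles}\label{sec:assess}

A \emph{reading of disjunction} is a modular semantics whose constructs are atomic heads, $\bot$, and one construct $A_1\mid\cdots\mid A_n$ for each $n\ge2$. We consider three conditions on its answer sets, each required of finite ground programs only.
\begin{description}
\item[(W)] Every answer set is a well-supported model.
\item[(V)] Replacing a head by another head with the same set of atoms does not change the answer sets.
\item[(G)] Every GL answer set is an answer set.
\end{description}
Condition (W) is the well-supportedness principle of \citet{SE25}. The GL-semantics and the rational semantics satisfy all three conditions, since GL answer sets are rational answer sets \citep{SE25}.

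\begin{theorem}\label{th:GL}
Let $\X$ be a reading of disjunction that satisfies (W) and (V).
\begin{enumerate}[(i)]
\item If $\X$ satisfies (G), then the conditions of Theorem~\ref{th:main} hold iff $\X$ agrees with the GL-semantics on all finite ground programs.
\item If $\{a,b,c\}$ is an answer set of program~\eqref{eq:SE}, then the conditions of Theorem~\ref{th:main} fail.
\end{enumerate}
\end{theorem}

Under (W), (V) and (G), the demand for a complete proof system therefore makes MM, CM and FN mandatory. Part~(ii) shows that one of the examples motivating the refined GAS principles is already enough to lose such a system.

\begin{example}
Neither (W) nor (V) can be dropped. Take the possible models of Example~\ref{ex:readings} and prefer the minimal ones. This semantics is deterministic, satisfies (V) and (G), and gives program~\eqref{eq:SE} the answer set $\{a,b,c\}$. It violates (W), as one rule may support several atoms. The semantics that always selects the leftmost true head atom is deterministic, satisfies (W) and (G), and also accepts $\{a,b,c\}$. It violates (V).
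\end{example}

\begin{example}
In part~(i) it does not suffice that the order of head atoms is immaterial. For $t\neq\emptyset$ take the single option
\[
\{h\subseteq t: h\neq\emptyset,\text{ and $|h|$ is odd if $|t|$ is odd}\},
\]
and let all candidates be answer sets. This reading satisfies (G). It gives $\{a\mid b\mid c,\ a,\ b,\ \bot\leftarrow\neg c\}$ the unfounded answer set $\{a,b,c\}$.

It also satisfies (W), by a parity argument. Let $I$ be a candidate of a finite ground program. Consider the ways to choose a true head position in each active rule $r$, keeping the choice fixed when $|I_r|$ is even. Their number is odd. For each choice, let $L$ be the family of proper subsets of $I$ that satisfy the resulting definite rules. If $L$ is nonempty it has a least member, so it has an even number of chains, counting the empty chain. If $L$ is empty it has one chain, and the choice shows that $I$ is well-supported. It thus suffices to show that the number of pairs of a choice and a chain in its $L$ is odd.

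The empty chain occurs for every choice. For a nonempty chain with least member $H$, the number of choices for which it occurs is a product with one factor for each active rule. Since $I$ is a candidate, some active $r$ with $\pos(r)\subseteq H$ has $H_r=\emptyset$, or has $|I_r|$ odd and $|H_r|$ even. The factor of $r$ is $|H_r|$, which is even.
\end{example}

\section{Computation and Complexity}\label{sec:comp}

Table~\ref{tab} summarizes the results of this section.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
problem for finite programs & HT-definable & not HT-definable\\ \hline
strong equivalence, function symbols allowed & r.e. & $\Pi^1_2$-complete\\
strong entailment, function-free & decidable & $\Pi^0_1$-complete\\
strong equivalence, ground & in coNP & $\Pi^p_2$-hard\\ \hline
\end{tabular}
\caption{The dichotomy for modular semantics. The coNP bound assumes finitely many constructs.}
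\label{tab}
\end{table}

\subsection{HT-definable semantics}

For an HT-definable semantics, let $\HT(P)$ be the set of pairs $(H,I)$ such that $I$ is a model of $P$ and $H\subseteq I$ is closed when every rule uses its core. Given Theorem~\ref{th:crit}, the next theorem follows by known methods \citep{LPV01,Lin02,EFTW05}.

\begin{theorem}\label{th:tame}
Let $\X$ be an HT-definable modular semantics.
\begin{enumerate}[(i)]
\item $P\equiv Q$ iff $\HT(P)=\HT(Q)$.
\item Strong equivalence is compact, and it is r.e.\ for finite programs. For finite ground programs it is in coNP if $\X$ has finitely many constructs.
\item Strong entailment of finite function-free programs is decidable.
\end{enumerate}
\end{theorem}

\subsection{All other modular semantics}

\begin{theorem}\label{th:wild}
Let $\X$ be a modular semantics that is not HT-definable.
\begin{enumerate}[(i)]
\item Strong equivalence of finite programs with function symbols is $\Pi^1_2$-complete. Hardness holds for pairs of programs that differ by one ground fact.
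\item Strong entailment of finite function-free programs is $\Pi^0_1$-complete.
\item Strong equivalence of finite ground programs is $\Pi^p_2$-hard.
\end{enumerate}
\end{theorem}

Consider a proof system with a decidable set of rules, each having a finite or recursively enumerated list of premises. This covers the $\omega$-rule. Its theorems are the formulas lying in every set closed under the rules, so they form a $\Pi^1_1$ set. No $\Pi^1_2$-hard set reduces to such a set.

\begin{corollary}
If a modular semantics is not HT-definable, then no computable translation turns its strong equivalence of finite programs with function symbols into provability in such a system.
\end{corollary}

\subsection{The semantics of Shen and Eiter}

By Theorem~\ref{th:wild}, strong equivalence of simple disjunctive programs with function symbols is $\Pi^1_2$-complete under the rational semantics. The lower bound extends beyond modular semantics.

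In the full language of \citet{SE25}, the bodies and head alternatives of ground rules are propositional formulas. We use the fixpoint form of their definition. Given a model $I$, select a true alternative from each active rule. Start with $\{\neg a:a\notin I\}$, and add the selected formula of a rule whenever its body is classically entailed. Then $I$ is well-supported if, for some selection, the resulting theory entails every atom of $I$. Answer sets are again the minimal such models. The DI-semantics over this fixpoint \citep{SE19} admits only selections that choose equivalent formulas from \emph{variant} heads, i.e., heads with the same alternatives up to equivalence.

Rational world views are defined from the epistemic models of a program, its epistemic negations, and the rational answer sets of its epistemic reducts. These reducts leave rules without epistemic negation unchanged. If a program has no epistemic negation, its only possible world view is the set of its rational answer sets, and this is a world view when it is nonempty.

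\begin{theorem}\label{th:rational}
Under each of the rational answer set semantics, the DI-semantics and the rational world view semantics, strong equivalence is $\Pi^1_2$-hard for finite simple disjunctive programs with function symbols and one disjunctive rule. This holds for every class of contexts in the respective language that contains the empty program, in particular for finite contexts.
\end{theorem}

\begin{remark}
For formulas in heads, for the DI-semantics and for world views we prove this lower bound only. The dichotomy is proved for modular semantics.
\end{remark}

\section{Related Work}\label{sec:rel}

\subsection{Logics for strong equivalence}

\citet{LPV01} characterized strong equivalence by HT. This was extended to variables \citep{LPV07}, to infinitary formulas \citep{HLPV17}, and to a language with arithmetic \citep{FL23}. \citet{dJH03} determined which intermediate logics can replace HT for logic programs. These works fix the semantics and look for a logic. Theorem~\ref{th:main} lets the semantics vary and supplies a converse.

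\citet{BS22} construct monotonic characterization logics for abstract formalisms. Their knowledge bases are sets, so contraction is built in, and an abstract characterization logic need not be effective. The programs in Theorem~\ref{th:rational} have no repeated ground disjunctive rule, so that lower bound also holds when programs are sets.

\subsection{Forks and forgetting}

The closest earlier work is that of \citet{ACF19} on \emph{forks}. They characterize strong equivalence of propositional programs with hidden atoms by families of sets of HT-models. Our options adapt their denotations, and Proposition~\ref{prop:macro} is a version of their analysis of auxiliary atoms. \citet{ACM25} showed that forks, justified models and independent head selection give the same models for disjunctive programs.

\citet{GKL16} proved that auxiliary atoms cannot always be forgotten. Their criterion is that a certain family of sets has no least member, which corresponds to the failure of our condition~(A). These results mark the limits of HT itself. What is new here is that beyond HT-definability there is always a switch, and hence no effective logic of any kind. Condition~(B) is needed because we assume only normal rules to be available.

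\subsection{Infinite programs and matchings}

\citet{MNR94} related the stable models of predicate programs to the infinite branches of recursive trees. Lemma~\ref{lem:tree} uses an idea from the theory of infinite matchings \citep{AMS92}: the nodes of a tree can be assigned distinct incident edges iff the tree has an infinite branch. In our reduction, the model supplies a universal set quantifier and the selection supplies an existential one.

\section{Conclusion}\label{sec:concl}

A modular semantics has a complete proof system for strong equivalence of programs with function symbols exactly when it is definable in HT. In every other case the problem is $\Pi^1_2$-complete. Preferences among candidates are harmless in this respect. What destroys the logic is a rule's commitment to one of several meanings, whenever that commitment cannot be eliminated.

For modular readings of disjunction that treat heads as sets, three aims are therefore incompatible: the expected answer set of program~\eqref{eq:SE}, well-supportedness, and a complete proof system. Any two can be had. The GL-semantics gives up the first, minimal possible models give up the second, and the rational semantics gives up the third.

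We leave open whether a similar dichotomy holds for world view semantics, and for semantics in which the selections of different rules depend on each other.

\appendix
\section{Proofs of Theorems and Lemmas}\label{app}

Theorem~\ref{th:main} is proved last, from Theorems~\ref{th:crit}, \ref{th:tame} and~\ref{th:wild} and Lemma~\ref{lem:tree}.

\proofof{Proposition~\ref{prop:macro}}
Identify $p_i$ with $i$. Call $w\subseteq W$ \emph{admissible} for $t$ if $t\cup w\models\varphi$ and $(t\cup w',t\cup w)\not\models\varphi$ for all $w'\subsetneq w$. Let $C(t)$ consist of the families
\[
\theta_{t,w}=\{h\subseteq t:(h\cup w',t\cup w)\models\varphi\text{ for some }w'\subseteq w\}
\]
with $w$ admissible for $t$.

Let $J$ consist of an interpretation $I$ and a set $w_r$ of private atoms for each instance $r$. If $J$ is an equilibrium model of the expansion, then $w_r=\emptyset$ for inactive $r$, and $w_r$ is admissible for $I_r$ for active $r$. Otherwise $J$ is not a model, or shrinking $w_r$ alone gives a smaller HT-model.

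Now let $J$ have these two properties. For $H\subseteq I$ and $w'_r\subseteq w_r$, the pair $(H\cup\bigcup_r w'_r,J)$ satisfies the expansion iff $(H_r\cup w'_r,I_r\cup w_r)$ satisfies the macro of $r$ for every active $r$ with $\pos(r)\subseteq H$. As the auxiliary atoms are private, such sets $w'_r$ exist iff $H$ is closed for the selection $s(r)=\theta_{I_r,w_r}$. For $H=I$, admissibility forces $w'_r=w_r$. So $J$ is an equilibrium model iff $I$ is the only $s$-closed set. Every selection arises in this way.\qed

\proofof{Lemma~\ref{lem:basic}}
(i) An interpretation in which a constraint is active is not a model. Inactive constraints do not affect closed sets.

(ii) Let $B$ be the set of atoms described, and let $I$ be a model. An instance $r$ with $\pos(r)\subseteq B$ has all its atoms in $B$; in the function-free case this follows from safety. For such $r$ we have $(I\cap B)_r=I_r$. So $I\cap B$ is closed for every selection, and a candidate is contained in $B$.

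(iii) Equal sets of candidates give equal sets of answer sets. Conversely, let $I$ be a candidate of $P+R$ but not of $Q+R$, and let $B$ be the set of all ground atoms. By (i), $P+R+K(I,B)$ has the single candidate $I$, and $Q+R+K(I,B)$ has none. So only the first has an answer set.

(iv) By (ii), the programs concerned have finitely many candidates, so they have an answer set iff they have a candidate. Argue as in (iii), with $B$ the finite set of atoms built from the predicates and constants of $P+Q+R$.\qed

\medskip
In the next three proofs we enlarge a gadget by adding new atoms to $T$, and by adding definite rules all of whose atoms are in $T$. This gives a gadget again. Definite rules have one option, so the selections are unchanged.

\proofof{Lemma~\ref{lem:cut}}
Let $(G',T')$ be a copy of $(G,T)$ that shares only the atom $a$ with it. Consider $G+G'$ with the rules $g\leftarrow T$ and $g'\leftarrow T'$, where $g,g'$ are new, and with the model $T\cup T'\cup\{g,g'\}$.

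If we force $a$ in $G'$ and $a\to T$ in $G$, we force $g$. Symmetrically we can force $g'$. This is (S1).

For (S2), take any selections $s$ on $G$ and $s'$ on $G'$. If some $H\in M(s)$ has $a\in H\ne T$, then $H\cup T'\cup\{g'\}$ is closed and omits $g$. The same argument applies to $s'$. In the remaining case, since no selection forces $T$, there are $H\in M(s)$ and $H'\in M(s')$ that both omit $a$. Then $H\cup H'$ is closed and omits $g$ and $g'$.\qed

\proofof{Lemma~\ref{lem:case}}
Let $(G,T)$ be the gadget with the selections $s_1,s_2$. For each $a\in T$, add a disjoint copy of the case gadget, with distinguished atoms $x_a,y_a$, and add the rule $a\leftarrow x_a$. Take new atoms $g_1,g_2$. For $i=1,2$ and each $H\in M(s_i)$, add
\begin{equation}\label{eq:detect}
g_i\leftarrow H\cup\{y_a:a\in T\setminus H\}.
\end{equation}

Use $s_i$ on $G$ and force $x_a\vee y_a$ in each copy. If $Z$ is closed, then $H=Z\cap T$ lies in $M(s_i)$. For $a\in T\setminus H$ we have $x_a\notin Z$, hence $y_a\in Z$. So $g_i\in Z$. This is (S1).

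For (S2), take any selection, and let $s$ be its restriction to $G$. Choose $H\in M(s)$ outside $M(s_1)\cap M(s_2)$. In the copy for $a$, choose a closed set $Z_a$ that omits $y_a$ if $a\in H$, and omits $x_a$ if $a\notin H$. Put
\[
Z=H\cup\bigcup_{a\in T}Z_a\cup\{g_i:H\in M(s_i)\}.
\]
The rules $a\leftarrow x_a$ hold in $Z$. Suppose $Z$ contains the body of~\eqref{eq:detect} for some set $H'$. Then $H'\subseteq H$. Also each $a\in T\setminus H'$ has $y_a\in Z$, so $a\notin H$. Thus $H'=H$, and the head is in $Z$. Hence $Z$ is closed, and it omits $g_1$ or $g_2$.\qed

\proofof{Lemma~\ref{lem:defect}}
Choose a maximal $F\subseteq T$ such that every $M(s)$ has a member $H$ with $F\subseteq H\ne T$. The empty set has this property, and $F\ne T$. Let $G_F$ be $G$ with the atoms of $F$ added as facts. No selection of $G_F$ forces $T$.

Since $F\notin\bigcap_sM(s)$, there is a selection for which $F$ is not closed. In $G_F$ it forces $\bigvee(T\setminus F)$. Choose a minimal $S\subseteq T\setminus F$ such that some selection of $G_F$ forces $\bigvee S$. As $T$ is closed, $S\neq\emptyset$.

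Suppose $S=\{a\}$. By maximality of $F$, some $M(s)$ has no member other than $T$ that contains $F\cup\{a\}$. In $G_F$ this selection forces $a\to T$, so Lemma~\ref{lem:cut} applies.

Suppose $|S|\ge2$. Pick $x\in S$, take a new atom $y$, and add to $G_F$ the rules $y\leftarrow b$ for $b\in S\setminus\{x\}$. Some selection forces $x\vee y$. By minimality of $S$, each selection of $G_F$ has a closed set that omits $x$, and one that is disjoint from $S\setminus\{x\}$. The first stays closed when $y$ is added to it, and the second stays closed without $y$. So we have a case gadget.

Finally, $G$ has finitely many selections. If every intersection $M(s_1)\cap M(s_2)$ contained some $M(s)$, then so would $\bigcap_sM(s)=\{T\}$, and some selection would force $T$. Hence Lemma~\ref{lem:case} applies.\qed

\proofof{Theorem~\ref{th:crit}}
(iv)$\Rightarrow$(i) is immediate.

(i)$\Rightarrow$(ii). Under a deterministic semantics, $G$ and $G+G$ have the same candidates. If $(G,T)$ is a switch, then $T\notin\Cand(G)$ by (S2). But $T\in\Cand(G+G)$: force $g$ in one copy and $g'$ in the other, and apply (S3).

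(ii)$\Rightarrow$(iii). For a nonempty $C(t)$, consider the \emph{basic gadget} with the one rule $C(p_1,\dots,p_n)$, where the $p_i$ are distinct, and the model $\{p_i:i\in t\}$. Identify $p_i$ with $i$. Its families $M(s)$ are exactly the options in $C(t)$.

Suppose first that some core contains $h_1$ and $h_2$ but not $h_1\cap h_2$. Add to its basic gadget the facts $h_1\cap h_2$, new atoms $x,y$, and the rules
\[
x\leftarrow p_i\quad(i\in t\setminus h_1),\qquad y\leftarrow p_i\quad(i\in t\setminus h_2).
\]
Some option omits $h_1\cap h_2$, and it forces $x\vee y$. For every option, $h_1\cup\{y\}$ and $h_2\cup\{x\}$ are closed. So this is a case gadget. Apply Lemma~\ref{lem:case} to every basic gadget. As there is no switch, the intersection of any two options of a $C(t)$ contains an option of $C(t)$. Since $C(t)$ is finite, (A) follows.

Suppose now that all cores are closed under intersection. Take a chain $F_1,\dots,F_k$ as in the chain property, and put $F_{k+1}=t$. Add to the basic gadget the facts $F_1$ and the rules
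\[
p\leftarrow\cl(F_j)\qquad(1\le j\le k,\ p\in F_{j+1}).
\]
A set that is closed for all selections lies in the core. So it contains in turn $F_1,\cl(F_1),F_2,\dots,t$. By Lemma~\ref{lem:defect}, some option $\theta$ makes $t$ the only closed set.

Suppose that $h\in\theta$ contains $F_j$ but not $\cl(F_j)$. Then $h$ contains the facts and the heads of the added rules of index below $j$. It contains the body of no added rule of index at least $j$. So $h$ is closed and differs from $t$, a contradiction. This proves (B).

(iii)$\Rightarrow$(iv). A core is contained in each option, so every candidate remains a candidate under the cores. Under (A) the converse is immediate. Assume (B), and let $I$ be a candidate of a possibly infinite program under the cores. For an active instance $r$ with head $C(A_1,\dots,A_n)$, let $\cl_r$ be the closure operator of the core of $C(I_r)$. Put $J^0=\emptyset$ and
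\[
J^{m+1}=J^m\cup\{A_i: r\text{ active},\ \pos(r)\subseteq J^m,\ i\in\cl_r(J^m_r)\}.
\]
Let $J=\bigcup_mJ^m\subseteq I$. If $r$ is active and $\pos(r)\subseteq J$, then $\pos(r)\subseteq J^m$ and $J^m_r=J_r$ for large $m$. Hence $\cl_r(J_r)=J_r$. So $J$ is closed under the cores, and $J=I$.

Fix an active $r$. Let $F_1\subsetneq\dots\subsetneq F_k$ be the values of $J^m_r$ for those $m$ with $\pos(r)\subseteq J^m$. For $j<k$, the step after the last $m$ with value $F_j$ shows that $\cl_r(F_j)\subseteq F_{j+1}$. Let $s(r)$ be the option that the chain property gives for this chain.

Let $H$ be $s$-closed, and assume $J^m\subseteq H$. For each active $r$ with $\pos(r)\subseteq J^m$ we have $J^m_r\subseteq H_r\in s(r)$. Hence $\cl_r(J^m_r)\subseteq H_r$, and so $J^{m+1}\subseteq H$. By induction $H=I$, and $I$ is a candidate.

For finitely many constructs, (iii) is a finite check.\qed

\proofof{Lemma~\ref{lem:tree}}
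(a) In each copy, force the atom of the child. Every closed set then contains all $g_u$, and by (S3) all $T_\varepsilon$.

(b) Fix a selection. By (S2), the copy of each edge $\varepsilon$ has a closed set $Z_\varepsilon\subseteq T_\varepsilon$ that contains at most one of its two end atoms. Say that $\varepsilon$ \emph{points to} $u$ if $g_u\in Z_\varepsilon$, and that it is \emph{neutral} if it points to neither end. Call a node $v$ a \emph{top} if it is the root, or if the edge to its parent points to the parent. Let $N(v)$ consist of $v$ and the descendants reached from $v$ along neutral edges.

Let $v$ be a top, and suppose an edge points to some $u\in N(v)$. This is not the edge from $u$ to its parent, which is neutral if $u\ne v$ and points away from $u$ if $u=v$. So it joins $u$ to a child, and that child is a top properly below $v$. Since there is no infinite branch, starting from the root we reach a top $v$ such that no edge points into $U=N(v)$.

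A neutral edge that meets $U$ has both ends in $U$. Any other edge that meets $U$ points to an end outside $U$. So for each edge $\varepsilon$ meeting $U$, the end atoms in $Z_\varepsilon$ are exactly those of its ends outside $U$. Put
\[
H=\{g_u:u\notin U\}\ \cup\bigcup_{\varepsilon\text{ meets }U}Z_\varepsilon\ \cup\bigcup_{\varepsilon\text{ misses }U}T_\varepsilon .
\]
Each $H\cap T_\varepsilon$ is $Z_\varepsilon$ or $T_\varepsilon$. So $H$ is closed, and $g_v\notin H$.

(c) Let $u_0=o,u_1,\dots$ be an infinite branch, and let $R$ be any program. Because of $\bot\leftarrow\neg g_o$, the programs $P_\Tr+R$ and $P_\Tr+g_o+R$ have the same models. Adding the fact only removes closed sets, so each candidate of the first program is a candidate of the second.

Conversely, let $s$ witness that $I$ is a candidate of the second program. By the constraints in $\widehat G$, the atoms of the copy of $\varepsilon$ that are true in $I$ are exactly those of $T_\varepsilon$. Change $s$ on the copy of each edge $(u_n,u_{n+1})$ so that it forces $g_{u_n}$. Let $H$ be closed for the new selection in $P_\Tr+R$. Then $H$ contains all $g_{u_n}$, and by (S3) it contains $T_\varepsilon$ for every edge of the branch. So $H_r=I_r$ for every changed instance $r$, and $I_r$ belongs to every option. As $g_o\in H$, the set $H$ is $s$-closed in $P_\Tr+g_o+R$. Hence $H=I$. Now apply Lemma~\ref{lem:basic}(iii).\qed

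\proofof{Theorem~\ref{th:GL}}
We work with condition (1) of Theorem~\ref{th:main}. By Lemma~\ref{lem:basic}(i) and (ii), $I$ is a candidate of a finite ground program iff it is an answer set after adding $K(I,B)$, where $B$ is the set of atoms of the program and $I\subseteq B$. Hence (W) and (V) also hold for candidates. If $\X$ is HT-definable, Theorem~\ref{th:crit} lets us compute candidates from the cores.

(i) Let $\X$ be HT-definable, and let $C$ be its disjunction of arity $n$. If $C(\emptyset)$ were nonempty, $\emptyset$ would be a candidate of $p_1\mid\cdots\mid p_n$, contrary to (W).

Let $t\ne\emptyset$. The program with the rules $p_1\mid\cdots\mid p_n$ and $p_i\leftarrow p_j$ for $i,j\in t$ has the GL answer set $\{p_i:i\in t\}$. By (G), $C(t)$ is nonempty and its core $\theta$ does not contain $\emptyset$.

Let $\emptyset\ne h\subsetneq t$. Let $E$ be the head with $a$ at the positions in $h$, $b$ at those in $t\setminus h$, and $c$ elsewhere. Let $E'$ be $E$ with $a$ and $b$ exchanged. Then $\{a,b\}$ is a candidate of the program $\{E,\ a\}$ iff $h\notin\theta$. It is a candidate of $\{E',\ a\}$ iff $t\setminus h\notin\theta$. By (V), $\theta$ contains both $h$ and $t\setminus h$, or neither. If it contains neither, then $\{a,b\}$ is a candidate of the single rule $E$. This contradicts (W), since one rule supports one atom.

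So $\theta$ consists of all nonempty subsets of $t$, and the candidates are the GL answer sets. By (G), on finite ground programs all of them are answer sets.

Conversely, let $\X$ agree with the GL-semantics on finite ground programs. Then the candidates of such programs are their GL answer sets, so $G$ and $G+G$ always have the same candidates. As in the proof of Theorem~\ref{th:crit}, there is no switch, and $\X$ is HT-definable.

(ii) Suppose $\X$ is HT-definable, and let $\theta$ be the core of binary disjunction for $t=\{1,2\}$. The sets $\emptyset$ and $\{b\}$ satisfy the definite rules of~\eqref{eq:SE}. Since $\{a,b,c\}$ is a candidate, $\theta$ contains neither $\emptyset$ nor $\{2\}$. By (V) the same applies with the head $b\mid a$, so $\{1\}\notin\theta$. Then $\{a,b\}$ is a candidate of the single rule $a\mid b$, contrary to (W).\qed

\proofof{Theorem~\ref{th:tame}}
By Theorem~\ref{th:crit} we may replace the options by the cores, which are computable.

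(i) We claim that $\Cand(P+R)\subseteq\Cand(Q+R)$ for all $R$ iff every $I$ satisfies the following condition.
\begin{quote}
$(*)$ If $I$ is a model of $P$, then $I$ is a model of $Q$, and every subset of $I$ that is closed for $Q$ is closed for $P$.
\end{quote}
Sufficiency is immediate. For necessity we use the contexts of \citet{LPV01}. If $I$ is a model of $P$ but not of $Q$, let $R$ consist of the facts $I$. If $I$ is a model of both, and $H$ is closed for $Q$ but not for $P$, let $R$ consist of the facts $H$ and the rules $a\leftarrow b$ for $a,b\in I\setminus H$. The subsets of $I$ closed for this $R$ are $H$ and $I$. In both cases $I\in\Cand(P+R)\setminus\Cand(Q+R)$. Applying the claim in both directions gives (i).

(ii) For each predicate $p$, take copies $p^h,p^t$ and the axiom $\forall\bar X(p^h(\bar X)\to p^t(\bar X))$. The Herbrand models of these axioms are the pairs $H\subseteq I$. Whether $(H,I)\in\HT(r)$ is a Boolean function of the two copies of the atoms of $r$, and it is the same function for all instances of one rule. So each rule translates effectively into a universal sentence without equality whose Herbrand models, given the axioms, form $\HT(r)$.

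By (i), strong equivalence of finite programs is mutual entailment of these sentences over Herbrand models. This is ordinary first-order entailment. Indeed, a counterexample can be named by fresh constants, and a satisfiable set of universal sentences without equality has a Herbrand model. Hence the problem is r.e.

For ground rules the translation is propositional, and $P+r\equiv P$ iff $\HT(P)\subseteq\HT(r)$. So compactness follows from propositional compactness. With finitely many constructs the translation has linear size, which gives the coNP bound.

(iii) By Lemma~\ref{lem:basic} and the proof of (i), $P\sqsubseteq Q$ iff $(*)$ holds for all finite function-free $I$. A failure of $(*)$ is witnessed by one instance $r$: an instance of $Q$ violated by $I$, or an instance of $P$ violated by some $H\subseteq I$ that is closed for $Q$. Let $B$ be the set of atoms over the predicates of $P+Q$ and the constants of $P$, $Q$ and $r$. Replace $I$ and $H$ by $I\cap B$ and $H\cap B$. By safety, every instance active in $I\cap B$ has all its atoms in $B$, so it is evaluated as before. The same is true of $r$. Thus the failure persists. Up to renaming constants, only finitely many cases need to be checked.\qed

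\proofof{Theorem~\ref{th:wild}}
By Theorem~\ref{th:crit} there is a switch $(G,T)$. Let $D$ be an atom with variables $\bar X$, and let $E,E'$ be atoms whose variables are among $\bar X$. We obtain the program $\Sw[E,E'\leftarrow D]$ from $\widehat G$ as follows. Replace $g,g'$ by $E,E'$, replace every other atom $w$ by $w(\bar X)$ with a new predicate, and add the \emph{guard} $D$ to every body.

\smallskip
\emph{(i), membership.}
Contexts, interpretations and selections can be coded by sets of numbers. By propositional compactness, $I$ is the only $s$-closed set iff for each $a\in I$ there are finitely many active instances whose conditions on $H\subseteq I$ imply $a\in H$. This is arithmetical in $R$, $I$ and $s$. So $I\in\Cand(P+R)$ is a $\Sigma^1_1$ condition. By Lemma~\ref{lem:basic}(iii), $P\equiv Q$ says that two $\Sigma^1_1$ conditions agree for all $R$ and $I$. This is $\Pi^1_2$.

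\smallskip
\emph{(i), hardness.}
Let $A\subseteq\mathbb N$ be $\Pi^1_2$. By the normal form theorem \citep[Chapter~16]{Rog67}, there is a decidable relation $\Theta$ such that
\[
e\in A\iff\forall\alpha\in\{0,1\}^{\mathbb N}\ \exists\beta\in\mathbb N^{\mathbb N}\ \forall n\ge1\ \ \Theta(e,\alpha{\restriction}n,\beta{\restriction}n).
\]
For fixed $e$, let $\Tr_\alpha$ be the tree of finite sequences $u$ of numbers such that $\Theta(e,\alpha{\restriction}n,u{\restriction}n)$ holds for $1\le n\le|u|$. Then $e\in A$ iff every $\Tr_\alpha$ has an infinite branch.

Write numbers as terms over $0$ and a successor symbol $f$. Write the empty sequence as $\nil$, and the extension of $u$ by $k$ as $c(k,u)$. Every decidable relation on the ground terms of a finite vocabulary is the extension of a predicate in the least model of a finite definite program \citep{AN78}. Such a program becomes safe when its variables are restricted by a predicate that generates all terms of its vocabulary. Take such a program for $\Theta$, with output predicate $\mathit{ok}$ and otherwise new predicates. Let $P_e$ consist of it and the following rules:
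\begin{align*}
&\mathit{nat}(0)\qquad\qquad \mathit{nat}(f(N))\leftarrow\mathit{nat}(N)\\
&\mathit{bit}(N,0)\leftarrow\mathit{nat}(N)\wedge\neg\mathit{bit}(N,1)\\
&\mathit{bit}(N,1)\leftarrow\mathit{nat}(N)\wedge\neg\mathit{bit}(N,0)\\
&\bot\leftarrow\mathit{bit}(N,0)\wedge\mathit{bit}(N,1)\\
&\mathit{node}(0,\nil,\nil)\\
&\mathit{node}(f(N),c(B,S),c(K,U))\leftarrow\mathit{node}(N,S,U)\wedge\mathit{bit}(N,B)\wedge\mathit{nat}(K)\\
&\hspace{6.2cm}{}\wedge\mathit{ok}(e,c(B,S),c(K,U))\\
&\mathit{edge}(U,c(K,U))\leftarrow\mathit{node}(N,S,c(K,U))\\
&\Sw[g(U),g(V)\leftarrow\mathit{edge}(U,V)]\qquad\qquad\bot\leftarrow\neg g(\nil).
\end{align*}
Put $P'_e=P_e+g(\nil)$. We show that $e\in A$ iff $P_e\equiv P'_e$.

Let $L_\alpha$ be the least model of the facts $\mathit{bit}(n,\alpha(n))$ and the definite rules of $P_e$ outside $\Sw$. Its $\mathit{edge}$ atoms are exactly the edges of $\Tr_\alpha$. A model $I$ of $P_e$ contains exactly one of $\mathit{bit}(n,0)$ and $\mathit{bit}(n,1)$ for each $n$, so it determines some $\alpha$. The rule for $\mathit{bit}(n,\alpha(n))$ is active in $I$. Hence every closed subset of $I$ contains $L_\alpha$, in every context and for every selection.

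Consider the instances of $\Sw$ for the edges of $\Tr_\alpha$. Deleting their guards changes neither their activity in $I$ nor the closed subsets of $I$. Together with $\bot\leftarrow\neg g(\nil)$, they then form the program $P_{\Tr_\alpha}$, with $g_u=g(u)$.

Suppose $e\in A$. For any $R$, the programs $P_e+R$ and $P'_e+R$ have the same models. Let $I$ be one of them, and let it determine $\alpha$. After deleting the guards, the two programs have the form $P_{\Tr_\alpha}+R'$ and $P_{\Tr_\alpha}+g(\nil)+R'$. By Lemma~\ref{lem:tree}(c) and Lemma~\ref{lem:basic}(iii), $I$ is a candidate of both or of neither. So $P_e\equiv P'_e$.

For the converse, put $I_\alpha=L_\alpha\cup I_{\Tr_\alpha}$. It is a model of both programs. Its closed subsets are the sets $L_\alpha\cup H$, where $H$ is closed for $P_{\Tr_\alpha}$, respectively for $P_{\Tr_\alpha}+g(\nil)$. Any other model $I$ that determines $\alpha$ contains $I_\alpha$, and by the constraints it agrees with $I_\alpha$ on the copies for the edges of $\Tr_\alpha$. So $I_\alpha$ is a closed subset of $I$ for every selection, and $I$ is not a candidate. By Lemma~\ref{lem:tree},
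\begin{equation}\label{eq:cands}
\begin{aligned}
\Cand(P'_e)&=\{I_\alpha:\alpha\in\{0,1\}^{\mathbb N}\},\\
\Cand(P_e)&=\{I_\alpha:\Tr_\alpha\text{ has an infinite branch}\}.
\end{aligned}
\end{equation}
If $e\notin A$, these sets differ, and $P_e\not\equiv P'_e$.

\smallskip
\emph{(ii).}
The candidates of a finite function-free program are computable, by Lemma~\ref{lem:basic}(ii) and safety. So Lemma~\ref{lem:basic}(iv) puts the problem in $\Pi^0_1$.

It is $\Pi^0_1$-hard to decide whether a context-free grammar in Chomsky normal form generates all nonempty words over $\{0,1\}$ \citep[Chapter~8]{HU79}. Take such a grammar with start symbol $S$, and two distinct constants $a,b$. Both $P$ and $Q$ contain
\[
v(a),\qquad v(b),\qquad v(X)\leftarrow\mathit{arc}(X,Y),\qquad v(Y)\leftarrow\mathit{arc}(X,Y).
\]
In addition, $Q$ contains $\Sw[l(X),r(X)\leftarrow v(X)]$ and
\[
d(X,Y)\leftarrow\mathit{arc}(X,Y)\wedge r(X),\qquad d(X,Y)\leftarrow\mathit{arc}(X,Y)\wedge l(Y).
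\]
In addition, $P$ contains the constraints of $\Sw[l(X),r(X)\leftarrow v(X)]$ and
\begin{align*}
&l(a),\qquad r(b),\qquad d(X,Y)\leftarrow\mathit{arc}(X,Y),\qquad\bot\leftarrow S(a,b),\\
&\bot\leftarrow\mathit{arc}(X,Y)\wedge\neg\mathit{arc}_0(X,Y)\wedge\neg\mathit{arc}_1(X,Y),\\
&\bot\leftarrow\mathit{arc}_i(X,Y)\wedge\neg N(X,Y)\qquad\text{for each production }N\to i,\\
&\bot\leftarrow N_1(X,Y)\wedge N_2(Y,Z)\wedge\neg N(X,Z)\qquad\text{for each production }N\to N_1N_2.
\end{align*}

Suppose the grammar generates all nonempty words, and let $I\in\Cand(P+R)$. Then $I$ is a model of $Q$. It has no $\mathit{arc}$-path from $a$ to $b$, because the constraints would put $S(a,b)$ in $I$. Keep the witnessing selection on $R$. For $v(x)\in I$, force $l(x)$ if $x$ is reachable from $a$ (including $x=a$), and force $r(x)$ otherwise. Let $H$ be closed for $Q+R$. It contains $l(a)$ and $r(b)$. If $\mathit{arc}(x,y)\in H$, then $x$ is unreachable or $y$ is reachable. So $H$ contains $r(x)$ or $l(y)$, and hence $d(x,y)$. Thus $H$ is closed for $P+R$, and $H=I$. This shows $P\sqsubseteq Q$.

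Suppose a nonempty word $w_1\cdots w_n$ is not generated. Take distinct constants $c_0=a,c_1,\dots,c_n=b$. Let $F$ consist of all atoms $v(c_i)$, $\mathit{arc}(c_{i-1},c_i)$ and $\mathit{arc}_{w_i}(c_{i-1},c_i)$, and of the atoms $N(c_i,c_j)$ such that $N$ derives $w_{i+1}\cdots w_j$. Put
\[
D=\{l(a),r(b)\}\cup\{d(c_{i-1},c_i):1\le i\le n\}.
\]
Let $I$ consist of $F$, $D$ and the copies of $T$ at all $c_i$. Let $R$ consist of the facts $F$ and the rules $z\leftarrow D$ for $z\in I$. Then $I\in\Cand(P+R)$.

Take any selection for $Q+R$. In the copy at each $c_i$, choose a closed set containing at most one of $l(c_i)$ and $r(c_i)$. Let $H$ consist of $F$, these sets, and the $d$-atoms that $Q$ derives from them. Suppose $D\subseteq H$. From $l(c_0)\in H$ we get $r(c_0)\notin H$, so $l(c_1)\in H$, and so on up to $l(c_n)\in H$. This contradicts $r(b)\in H$. Hence $H$ is a proper closed subset of $I$, and $P\not\sqsubseteq Q$.

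\smallskip
\emph{(iii).}
We reduce from the truth of $\forall X\exists Y\psi$, where $\psi$ is a conjunction of $m$ clauses. Represent a literal $\neg z$ by a new atom $\bar z$. Let $P$ contain
\begin{itemize}
\item for $x\in X$, the rules $x\leftarrow\neg\bar x$, $\ \bar x\leftarrow\neg x$ and $\bot\leftarrow x\wedge\bar x$;
\item for $y\in Y$, a private copy of $\widehat G$ with $y,\bar y$ in place of $g,g'$, and the rules $y\leftarrow\mathit{sat}$ and $\bar y\leftarrow\mathit{sat}$;
\item for each $j\le m$, the rule $c_j\leftarrow\mathit{sat}$, and $c_j\leftarrow\ell$ for each literal $\ell$ of clause $j$;
\item the rules $\mathit{sat}\leftarrow c_1\wedge\cdots\wedge c_m$ and $\bot\leftarrow\neg\mathit{sat}$.
\end{itemize}

Suppose the formula is true. Each candidate of $P+R$ is a candidate of $P+\mathit{sat}+R$. Conversely, a candidate $I$ of the latter determines an assignment to $X$. Change its witnessing selection on the copies so as to force an assignment to $Y$ that satisfies $\psi$. Every closed set of $P+R$ then contains $\mathit{sat}$, and by (S3) all copies of $T$. So it is closed for the old selection in $P+\mathit{sat}+R$, and it equals $I$. Hence $P\equiv P+\mathit{sat}$.

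Suppose some assignment to $X$ has no satisfying extension. Let $I$ consist of its literals, the copies of $T$, all $c_j$, and $\mathit{sat}$. Then $I$ is a candidate of $P+\mathit{sat}$. Given a selection for $P$, choose in each copy a closed set containing at most one of $y,\bar y$. Add the literals of the assignment, and the $c_j$ derived from all these literals. Some $c_j$ is missing, so the resulting set is closed and omits $\mathit{sat}$. Hence $P\not\equiv P+\mathit{sat}$.\qed

\proofof{Theorem~\ref{th:rational}}
Use $P_e$ and $P'_e$ with the switch $g\mid g'$. Their only disjunctive rule is $g(U)\mid g(V)\leftarrow\mathit{edge}(U,V)$.

Suppose $e\notin A$, and let $\Tr_\alpha$ have no infinite branch. The interpretations in~\eqref{eq:cands} are pairwise incomparable, because of their $\mathit{bit}$ atoms. So $I_\alpha$ is a rational answer set of $P'_e$ but not of $P_e$. No two disjunctive instances active in $I_\alpha$ have variant heads, so the same holds for the DI-semantics. Also $P'_e$ has a world view containing $I_\alpha$, and $P_e$ has none. Thus the empty context separates the programs in all three semantics.

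Suppose $e\in A$, and let $R$ be a context without epistemic negation. The programs $P_e+R$ and $P'_e+R$ have the same models, and a selection that supports a model in the first also supports it in the second. Conversely, let a selection support a model $I$ in $P'_e+R$. Let $I$ determine $\alpha$, and let $u_0=\nil,u_1,\dots$ be an infinite branch of $\Tr_\alpha$. In every head that is a variant of $g(u_n)\mid g(u_{n+1})$, select instead an alternative equivalent to $g(u_n)$. This preserves the restriction of the DI-semantics if the old selection met it.

The theory derived in $P_e+R$ with the new selection entails $L_\alpha$, and hence every $g(u_n)$. So it entails the fact $g(\nil)$, and it entails the formula formerly selected from each changed head. By induction on the stages, it entails the whole theory derived with the old selection. Hence it entails every atom of $I$. The two programs therefore have the same well-supported models, with or without the restriction on variant heads, and so the same answer sets.

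Finally, let $R$ contain epistemic negation. Then $P_e+R$ and $P'_e+R$ have the same epistemic models and the same epistemic negations. Their epistemic reducts have the form $P_e+R'$ and $P'_e+R'$, and these have the same rational answer sets. So the programs have the same world views.\qed

\proofof{Theorem~\ref{th:main}}
If (1) holds, Theorem~\ref{th:tame} gives (2) with $\mathrm{Mod}=\HT$, as well as (4), (5) and (6). Clearly (2) implies (3).

If (1) fails, Theorem~\ref{th:crit} gives a switch $(G,T)$. As $T\in\Cand(G+G)\setminus\Cand(G)$, condition (3) fails, and with it (2). Theorem~\ref{th:wild} gives the two completeness claims, so (5) and (6) fail.

For (4), let $\Tr$ be an infinite path starting at its root $o$. Then $P_\Tr+g_o\equiv P_\Tr$ by Lemma~\ref{lem:tree}(c). A finite part $P_0$ of $P_\Tr$ lies in $P_{\Tr'}$ for some finite initial path $\Tr'$. If $P_0+g_o\equiv P_0$, then taking the remaining rules of $P_{\Tr'}$ as a context gives $\Cand(P_{\Tr'}+g_o)=\Cand(P_{\Tr'})$. This contradicts Lemma~\ref{lem:tree}(a) and (b).\qed

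\end{document}
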